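# A SHARP EXPONENT FOR EDGE SEARCH IN GRAPHS, AND KRAFT'S INEQUALITY FOR SOME SUBCLASSES OF MONOTONE BOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an unknown function has the form $x_i\vee x_j$, where $ij$ is an edge of a given $d$-degenerate graph with $e$ edges. We show that it can be identified with $\lceil\log_2(e+C_\varepsilon de^\varepsilon)\rceil$ tests, for every $\varepsilon>0$. Hence, for large $k$, any graph with at most $2^k-2^{(1/2+\varepsilon)k}$ edges can be searched with $k$ tests. The exponent $1/2$ is best possible. We also consider classes of monotone functions with exactly $r$ essential variables, $r$ fixed. For them Kraft's inequality, with a small margin, suffices for the existence of a strategy, provided that each variable carries a small part of the Kraft sum.

**1.** Let $F$ be a finite class of nonconstant monotone Boolean functions of $x_1,\dots,x_n$, and let $f\in F$ be unknown. A *test* is a vector of $\{0,1\}^n$, and its *answer* is the value of $f$ there. A *strategy* is a binary tree of tests whose leaves determine $f$. We write $T(F)$ for the least height of a strategy. With logarithms to base 2,

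$$T(F)\ge\lceil\log|F|\rceil. \tag{1}$$

Tošić [1] obtained equality for the class of all $x_i\vee x_j$ when $n$ belongs to a particular sequence. We ask what happens when the a priori information, that is, the class $F$, is arbitrary.

A class of functions $x_i\vee x_j$ is the edge set of a graph $G$. Let $e$ be the number of edges. Chang and Hwang [2] proved equality in (1) for complete bipartite graphs, and their conjecture asserts it for all bipartite graphs. Damaschke [3] proved that every graph satisfies

$$T(G)\le\lceil\log e\rceil+1. \tag{2}$$

Juan and Chang [4] showed that $k$ tests suffice for bipartite graphs with up to about $\frac{95}{128}2^k$ edges. For complete graphs, Deppe and Lebedev [5] reached $2^k-O(k2^{3k/4})$ edges. Theorem 1 reaches $2^k-2^{(1/2+o(1))k}$ edges for all graphs. It does not settle the Chang–Hwang conjecture in the remaining range.

For disjunctions of at most $r$ variables, Triesch [6] proved $T(F)\le\lceil\log|F|\rceil+r-1$. For arbitrary prior distributions there are bounds up to constant factors in group testing [7], and up to an additive constant for classes of bounded star number [8]. Restricted questions are compared with Huffman codes in [9]. Theorem 2 treats monotone functions with a fixed number of essential variables and prescribed search lengths. Its loss tends to zero with the largest share of a single variable.

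Three ideas below are borrowed. Placing an ordered set on dyadic intervals goes back to Gilbert and Moore [10]. Cutting off complete bipartite pieces until the remainder becomes simple comes from [2]. Identifying variables through a colouring is standard in attribute-efficient learning (see [11]). The only result on searching that we use without proof is (2).

**2.** Give each function a *weight* $w(f)$ which is an integer power of 2. The weight of a class is the sum of the weights of its members. The letters $S$ and $s$ always denote integer powers of 2, possibly less than 1.

**Definition.** A class *fits in* $S$ if some strategy identifies each of its members $f$ with at most $\log(S/w(f))$ tests. The empty class always fits.

Fix $\alpha\in(0,1)$ and give each function a positive *size* $u(f)$, also extended additively. A class is *$K$-good* if each of its subclasses $H$ fits in every $S$ satisfying $u(H)+KS^\alpha\le S$.

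An *arrangement* of a class is an ordered partition into *groups* such that each initial segment can be distinguished from the rest by one test. Put $\gamma=1+4/(1-2^{-\alpha})$.

**Lemma 1.** *Let an arrangement with groups of size at most $D$ be divided into $m$ consecutive parts. If every part is $K$-good and $K\ge D^{1-\alpha}$, then the whole class is $\gamma mK$-good.*

**Proof.** Subclasses inherit the hypotheses, so it suffices to consider the whole class $F$, with $u(F)+\gamma mKS^\alpha\le S$. From left to right, assign to the parts $P$ disjoint intervals of $[0,S)$, with dyadic rational endpoints and lengths at least $u(P)+(\gamma-1)KS^\alpha$.

Split the interval of $P$ into maximal dyadic intervals $[js,(j+1)s)$. Each length occurs at most twice. Going from left to right, put into each interval of length $s$ as many of the next groups of $P$ as possible, up to total size $s-Ks^\alpha$. If this number is negative, put in none.

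Suppose some groups were left over. Then each interval has unused length at most $Ks^\alpha+\min(s,D)\le2Ks^\alpha$. These amounts add up to at most $(\gamma-1)KS^\alpha$, so size at least $u(P)$ has been placed, a contradiction.

The contents of an interval of length $s$ fit in $s$. Bisection of $[0,S)$, using the tests of the arrangement, reaches that interval in $\log(S/s)$ steps. Thus $F$ fits in $S$. ∎

**3.** Our first problem is the following.

**(P²)** Identify $f=x_i\vee x_j$, knowing that $ij$ is an edge of a given graph $G$.

A graph is *$d$-degenerate*, for real $d\ge1$, if every subgraph has a vertex of degree at most $d$. Equivalently, its vertices can be ordered so that each has at most $d$ later neighbours. Every graph with $e\ge1$ edges is $\sqrt{2e}$-degenerate.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every $d$-degenerate graph $G$ with $e\ge1$ edges satisfies*

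$$T(G)\le\lceil\log(e+C_\varepsilon de^\varepsilon)\rceil .$$

*In particular, for $k\ge k_0(\varepsilon)$, every graph with $2^{k-1}<e\le2^k-2^{(1/2+\varepsilon)k}$ has $T(G)=k$.*

In this section $w=u=1$, $\varepsilon<1$ and $\alpha=\varepsilon/2$. We regard a test as a set of vertices. Its answer is 1 when the unknown edge meets it. Any sequence of vertices covering all edges gives an arrangement, in which edges are grouped by their first endpoint.

**Lemma 2.** *For every integer $p\ge1$ there is a constant $B=B(p,\alpha)$ such that a graph with $e$ edges, each having an endpoint of degree at most $p$, is $Be^\alpha$-good.*

**Proof.** First let the graph be bipartite, with vertices called rows and columns, and let every column have degree at most $p$. Choose an integer $q$ with $2\gamma(p^2/q)^\alpha\le1$, and put $B_0=(2\gamma)^qp$. We prove by induction on $e$ that the graph is $B_0e^\alpha$-good.

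Colour the rows at random with $q$ colours. Call a column *bad* if two of its neighbours have the same colour. For some colouring, at most $p^2e/q$ edges meet bad columns. By induction these edges form a $B_0e^\alpha/(2\gamma)$-good graph.

Consider the other edges. Those whose rows have one given colour lie in distinct columns. Any subset of them can therefore be distinguished by a test, and they form a $p$-good graph.

Now add the colours one at a time. Arrange the edges of the old colours by columns, followed by those of the new colour by columns. An initial segment of the first part, and likewise a final segment of the second, is an induced subgraph of their union. It is distinguished by testing all other vertices, so this is an arrangement. By Lemma 1, the edges avoiding bad columns form a $(2\gamma)^{q-1}p$-good graph.

Finally, arrange all edges by columns, with the bad columns first. Lemma 1 completes the induction.

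In the general case, colour the vertices of degree at most $p$ properly with $p+1$ colours and list them colour by colour. The resulting arrangement consists of $p+1$ parts of the bipartite kind just treated. Hence $B=\gamma(p+1)B_0$ works. ∎

**Proof of Theorem 1.** Choose, in this order, $\theta\in(0,1)$, a power $q=2^t\ge8$, an integer $p>20q^2$ and a number $A$, so that

$$3\gamma\theta^\alpha\le1,\qquad 80\gamma(4/q)^\alpha\le\theta^{1+\alpha},\qquad (20q^2/p)^\alpha\le(4/q)^\alpha/q, \tag{3}$$

$$A\theta^\alpha\ge\max\{B(p,\alpha),\,p,\,2/\theta\},\qquad 4A(4/q)^\alpha\ge q. \tag{4}$$

We prove by induction on $e$, for all $d$ simultaneously, that *every $d$-degenerate graph with $e$ edges is $Ade^\alpha$-good*.

This gives the theorem with $C_\varepsilon=4A$. Indeed, (2) covers $S\ge4e$, while $Ade^\alpha S^\alpha\le4Ade^\varepsilon$ for $S<4e$. The last assertion of the theorem follows by taking $d=\sqrt{2e}$ and replacing $\varepsilon$ by $\varepsilon/2$.

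*(a) Three parts.* Put $D=2d/\theta$ and $K=Ad(\theta e)^\alpha$. Call a vertex *low* if its degree in $G$ is at most $D$. Let $P_1$ consist of the edges with an endpoint of degree at most $p$. Let $P_2$ consist of the other edges with a low endpoint, and $P_3$ of the remaining edges.

List the vertices of degree at most $p$, then the other low vertices, then the rest in a degeneracy order. This gives an arrangement with consecutive parts $P_1,P_2,P_3$ and groups of size at most $\max(p,D)\le K$. By Lemma 1 and (3), it suffices to prove that each part is $K$-good.

For $P_1$ this follows from Lemma 2 and (4). Fewer than $2e/D$ vertices are not low, so $|P_3|\le2de/D=\theta e$, and the induction hypothesis applies to $P_3$.

It remains to treat $P_2$, which we may assume nonempty. Then $D>p$. All endpoints of its edges have degree greater than $p$ in $G$. There are fewer than $2e/p$ such vertices, so degrees in $P_2$ are at most $\Delta=2e/p$.

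Let $H\subseteq P_2$ be nonempty, with $|H|+KS^\alpha\le S$. We must show that $H$ fits in $S$. By (2) we may assume $S<4e$. Put

$$K'=A\,\frac{4D}{q}\Big(\frac{4e}{q}\Big)^\alpha,\qquad \sigma=2\gamma K'S^\alpha .$$

By (3) and (4),

$$D\le K'\le\sigma,\qquad |H|+5q\sigma\le S. \tag{5}$$

*(b) An ordering of the vertices.* Independently, put each vertex that is not low into a random one of the slots $1,\dots,q$, and each low vertex into a random one of the slots $q+1,\dots,2q$. Call a low vertex *exceptional* if some slot contains more than $2D/q$ of its neighbours.

For one slot, the number of neighbours of a low vertex has mean and variance at most $D/q$. By Chebyshev's inequality the vertex is exceptional with probability at most $2q^2/D<2q^2/p$. Fix a choice for which at most $4q^2e/p$ edges of $H$ meet exceptional vertices.

Write the vertices in a sequence, slot by slot, and insert a *marker* between consecutive slots. The earlier endpoint of an edge is its *head*, and the later one its *tail*. All tails in $H$ are low.

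*(c) The first $t$ tests.* At each node of the strategy we keep:

- the graph $H'$ of edges consistent with the answers;
- an interval $I$ of the sequence;
- a set $Z$ of low vertices, such that every edge of $H'$ has its head in $I$ or meets $Z$.

At the root, $I$ is the whole sequence and $Z$ is the set of exceptional vertices. The *load* of a node is

$$\lambda=|H'|+\sigma\cdot(\text{number of markers in }I).$$

A test will consist of the vertices of an initial segment $U$ of the sequence, together with a set $Y$ of low vertices. After the answer 1 we replace $(I,Z)$ by $(I\cap U,Z\cup Y)$, and after the answer 0 by $(I\setminus U,Z)$. The required property is preserved, since an edge meeting $U$ has its head in $U$. The two new loads add up to $\lambda$.

We claim that both loads can be made at most $\lambda/2+\sigma$, with $Y$ meeting at most $8q\Delta$ edges of $H'$.

Start with $Y=\emptyset$ and the longest $U$ for which the answer 1 has load at most $\lambda/2$. If this load is at least $\lambda/2-\sigma$, we are done. Otherwise the next term of the sequence is a vertex. The shortfall is then less than $\Delta$, and in particular $\sigma<\Delta$.

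Add low vertices to $Y$, each meeting an edge not yet met, until the load reaches $\lambda/2$. This is possible because the edges not yet met outnumber the shortfall, and each has a low endpoint. The load exceeds $\lambda/2$ by at most $D\le\sigma$, and at most $2\Delta$ new edges are met.

If $|H'|\le8q\Delta$, the claim follows. Otherwise, before each addition, the number of edges not yet met is at least $\lambda/2-2q\sigma\ge|H'|/4$. The degrees in $H'$ add up to $2|H'|$. So we can always add a low vertex at least one eighth of whose edges in $H'$ are new. Then $Y$ meets at most $16\Delta\le8q\Delta$ edges, which proves the claim.

*(d) The remaining tests.* The root has load at most $|H|+2q\sigma$. After $t$ tests the load is therefore at most $|H|/q+4\sigma$. If $I$ now contains $m$ markers, (5) gives

$$|H'|+(m+1)\sigma\le S/q. \tag{6}$$

The number of edges of $H'$ meeting $Z$ is at most

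$$4q^2e/p+8tq\Delta\le20q^2e/p<e.$$

By induction and (3), these edges form a $K'$-good graph.

The other edges of $H'$ have their heads in at most $m+1$ slots, and their tails are not exceptional. Each vertex is thus the tail of at most $2(m+1)D/q$ of them, so they form a $4(m+1)D/q$-degenerate graph. By (6) it has fewer than $4e/q$ edges. By induction it is $(m+1)K'$-good.

Arrange $H'$ by listing $Z$ first and the other vertices in a degeneracy order. The groups have size at most $D\le K'$. By Lemma 1, $H'$ is $2\gamma(m+1)K'$-good, so (6) shows that it fits in $S/q$. Hence $H$ fits in $S$, and the theorem is proved. ∎

**Example** (compare [12]). Let $n=2^m\ge8$ and $k=2m-1$. The complete graph $K_n$ has $2^k-n/2$ edges. Suppose that $k$ tests suffice for it.

Two answers 0 leave a complete graph $K_b$ with $2^{k-2}-n/2\le\binom b2\le2^{k-2}$, which forces $b=n/2$. Repeating the argument, we find that five tests suffice for $K_8$, and that two answers 0 then leave $K_4$. The intermediate graph $K_a$ must satisfy $28-16\le\binom a2\le6+8$, which is impossible.

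Thus $T(K_n)>k$. In Theorem 1, neither the exponent $1/2$ nor the exponent of $d$ can be lowered. We do not know whether the factor $e^\varepsilon$ can be removed.

**4.** We turn to a more general problem. The functions need not be disjunctions, and they need not have the same form.

**(Pʳ)** Let every member of $F$ be monotone with exactly $r$ essential variables. Given integers $\ell(f)\ge0$, find a strategy identifying each $f$ with at most $\ell(f)$ tests.

Kraft's inequality $\sum_f2^{-\ell(f)}\le1$ is necessary. It would be sufficient if all yes–no questions were allowed.

**Theorem 2.** *For every $r\ge1$ there are constants $C,c>0$ such that* (Pʳ) *has a solution whenever, for some $\delta>0$,*

$$\sum_{f\in F}2^{-\ell(f)}\le1-C\delta^c\qquad\text{and}\qquad\sum_{f\text{ depends on }x_i}2^{-\ell(f)}\le\delta\quad\text{for every }i.$$

We first treat unions of many small classes on disjoint sets of variables, and then show how tests can produce such unions. In this section, constants implied by $O(\cdot)$ may depend on $r$.

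A *list* is an ordered partition of a class into nonempty *items*, such that each initial segment is exactly the set of functions answering 1 to some test. A single function has *height* 0. A class has height $h$ if it can be written as a list of items of height $h-1$. Lists with one item are allowed, so a class of height $h$ also has height $h+1$.

**Lemma 3.** *There are numbers $\Lambda(M)=O(\log^2 2M)$ with the following property. Let $F$ be a union of at most $M$ classes of height $h\ge1$, each of weight at most $m$, which depend on pairwise disjoint sets of variables. If $w(F)+2\Lambda(M)^hm\le S$, then $F$ fits in $S$.*

**Proof.** Let $L$ be the least positive integer with $L\ge2+\log_{3/2}(3(M+1)L)$, and put $\Lambda=(L+1)^2+1$. For an item $I$ of height $j$ and real $x>0$, define

$$y(I)=2\Lambda^jw(I),\qquad \rho(I,x)=y(I)\min\Big\{L,\ \max\Big\{1,\ 2+\log_{3/2}\frac{x}{y(I)}\Big\}\Big\}.$$

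Then $\rho$ is nondecreasing in $x$, and

$$\rho(I,2x/3)\le\rho(I,x)-y(I)\quad\text{if}\quad y(I)\le x\le3(M+1)L\,y(I). \tag{7}$$

For a list $J=(I_1,\dots,I_\nu)$, put $z(J,x)=\rho(I_1,x)$ if $\nu=1$, and otherwise

$$z(J,x)=\rho(I_1,x)+(L+1)^2\sum_{1<i<\nu}y(I_i)+(L+1)\rho(I_\nu,x).$$

Thus $\sum y(I_i)\le z(J,x)\le(L+1)^2\sum y(I_i)$. If a class $I$ of positive height is written as a list $J$, it follows that

$$z(J,x)\le y(I)-w(I). \tag{8}$$

We prove the following assertion.

(∗) *Suppose that at most $M$ lists on disjoint sets of variables have total weight $W$, and that $W+z(J,x)\le x$ for each of them. Then their items can be distributed into successive bins, respecting the order of each list, so that the $i$-th bin fits in $s_i$, where $2x/3\ge s_1\ge s_2\ge\cdots$ and $\sum s_i\le x$.*

First note a consequence of (∗) for all $x\le S$. Suppose that, besides the lists, we have some single functions, each on its own variables. Let the total weight $W\le S$ satisfy $W+z(J,S)\le S$ for each list. Then the whole class fits in $S$.

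To see this, apply (∗) with $x$ equal to $S$ minus the weight of the single functions. Insert each single function $f$ as a bin of length $w(f)$, keeping the lengths nonincreasing. Laid end to end, the bins occupy dyadic intervals of $[0,S)$. Each cut between bins determines an initial segment of every list. Since the sets of variables are disjoint, one test realizes the cut. Bisection therefore gives the strategy.

By (8), this consequence implies the lemma.

We prove (∗) by induction on $\lfloor x/w_0\rfloor$, where $w_0$ is the least weight in $F$. If there is a list at all, then $x\ge3w_0$. So we may use (∗) for all values up to $2x/3$.

Choose $s\in(x/3,2x/3]$. For each list $J$, put

$$a(J,1)=y(I_1)-w(I_1),\qquad a(J,i)=z((I_1,\dots,I_i),s)\quad(i\ge2).$$

These numbers are nondecreasing in $i$, and $a(J,i)\ge w(I_1\cup\dots\cup I_i)$.

Fill the first bin as follows. When its weight is $W'$, call the next item $I_i$ of a list $J$ *admissible* if

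$$W'+w(I_i)+a(J,i)\le s.$$

As long as possible, move into the bin an admissible item with the least value of $a$.

The chosen values of $a$ are nondecreasing. Hence the final weight $W'$ satisfies $W'+a(J,i)\le s$ for every item moved. Wherever the bin has received just one item from a list, regard this item as a list in its own right, or as a single function if its height is 0. By (8) and the consequence above, the bin fits in $s$.

It remains to check the hypothesis of (∗) for the remaining lists, with $x-s$ in place of $x$. Their bins will then have lengths at most $2(x-s)/3<2s$, hence at most $s$.

Suppose the hypothesis fails. Let $J'=(I_i,\dots,I_\nu)$ be the remaining list with the largest $z(J',x-s)$, and let $J$ be the list from which it came. Then

$$W-W'+z(J',x-s)>x-s,\qquad W'+w(I_i)+a(J,i)>s. \tag{9}$$

Adding these inequalities gives a contradiction, once we show that

$$w(I_i)+a(J,i)+z(J',x-s)\le z(J,x). \tag{10}$$

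Write $y=y(I_i)$, and note that $y\le x$.

*Case $1<i<\nu$.* The item $I_i$ contributes at most $y+(L+1)Ly+Ly=(L+1)^2y$ to the left side. This is its contribution to the right side. The other items contribute no more to the left than to the right.

*Case $i=1$.* While $I_1$ was admissible, all items moved had $a\le y$. When it first became inadmissible, the bin therefore weighed at most $My$. Hence $x<3s<3(M+1)y$. By (7), $z(J,x-s)\le z(J,x)-y$, which is (10).

*Case $i=\nu\ge2$.* The choice of $J'$ and (9) give $x/3\le x-s<(M+1)z(J',x-s)\le(M+1)Ly$. By (7), $a(J,\nu)\le z(J,x)-(L+1)y$. The other two terms on the left of (10) total at most $(L+1)y$. ∎

Every class of nonconstant monotone functions with at most $r$ essential variables has height $h=2^{r+3}$. Indeed, suppose that the variables of a set $X$, initially empty, are known to be essential. Perform the $2^{|X|+1}$ tests that are constant outside $X$, each of which accounts for one level. If the two answers agree for every assignment to $X$, monotonicity determines the function. Otherwise fix an assignment for which they differ, and change the other variables from 0 to 1 one at a time. Grouping the functions by the moment at which their value changes gives a list. Each of its items has a new known essential variable. In total we use at most $\sum_{j=0}^r(2^{j+1}+1)\le h$ levels.

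Lemma 3 with $M=1$ now gives a constant $R=R(r)\ge1$ such that, for all these classes,

$$Rw(F)\le S\quad\Longrightarrow\quad F\text{ fits in }S. \tag{11}$$

**Lemma 4.** *There is $b=b(r)\ge2$ with the following property. Let $g$ be a monotone function of $r$ variables, all essential, and let $V_1,\dots,V_r$ be disjoint sets of variables. Let $F$ consist of some functions $g(v_1,\dots,v_r)$ with $v_i\in V_i$. Suppose that $w(F)\le1-\tau_0$, where $0<\tau_0\le1$, and that the functions depending on any one variable weigh at most $\delta\le(\tau_0/2)^b$. Then $F$ fits in 1.*

**Proof.** Call two arguments $i,j$ of $g$ *linked* if some way of fixing the others leaves their conjunction or their disjunction. The graph of links is connected. Otherwise the arguments split into two sets between which all mixed second differences of $g$ vanish. Then $g$ is a sum of two nonconstant real functions of disjoint sets of variables, and takes at least three values. We may therefore number the arguments so that each $i\ge2$ is linked to some $j<i$.

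Give the variables independent uniform labels in $[0,1)$. Each function $g(v_1,\dots,v_r)$ then determines a point $\xi\in[0,1)^r$. For linked $i,j$ and sets $U,U'$, one test answers the question "is $\xi_j\in U$ and $\xi_i\in U'$?". In the case of a disjunction, we use the complements of the sets.

We construct a tree of such questions independently of the labels. It proceeds in rounds. Between rounds, the set of possible points is a union of boxes whose projections on each axis are pairwise disjoint. Initially it is the whole cube.

*One round.* Take $0<\eta\le4^{-r}$ and put $\mu_i=(1-\eta)4^{1-i}+\eta$. Then $\mu_1=1$, and $\mu_i\le\mu_{i-1}/2$ for $2\le i\le r$. We describe the round for one box $X_1\times\dots\times X_r$. Since the projections are disjoint, each question can be asked for all boxes in one test.

Cut $X_1$ in the ratio $2:1$, obtaining boxes $Q,Q'$. After stage $i$, they will have disjoint sides in the first $i$ coordinates, the original sides in the others, and relative volumes $2\mu_i/3$ and $\mu_i/3$.

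At stage $i\ge2$, choose $j<i$ linked to $i$. Choose disjoint end segments $Y,Y'$ of $X_i$, each of relative length $\mu_i/\mu_{i-1}$. Ask whether $\xi_j\in Q_j$ and $\xi_i\notin Y$. If not, ask whether $\xi_j\in Q'_j$ and $\xi_i\notin Y'$. An answer "yes" ends the round in *failure*. Two answers "no" reduce the $i$-th sides of $Q,Q'$ to $Y,Y'$ and complete the stage. Completing stage $r$ is a *success*.

We have $\mu_{i-1}-\mu_i=3(1-\eta)4^{1-i}$. So a failure at the $m$-th test of the round replaces each box by one box of relative volume $(1-\eta)2^{-m}$. A success takes $2r-2$ tests and replaces each box by two boxes with disjoint projections and total relative volume $\mu_r$. After $a$ successes there are $2^a$ boxes, each containing at most the fraction $(2/3)^a$ of the remaining volume.

*Choice of $\eta$.* Suppose that a round begins after $k$ tests, with remaining volume $v$. Put

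$$\lambda=(1-\tau_0)2^kv,\qquad\tau=1-\lambda,\qquad\eta=4^{-r}\tau.$$

Let $E_a=2\Lambda(2^a)^h$, which is bounded by a polynomial in $a$. We stop, instead of beginning the round, if

$$\lambda\le\frac1{2R}\qquad\text{or}\qquad E_a(2/3)^a\le\frac\tau2 . \tag{12}$$

A failure multiplies $\lambda$ by $1-\eta$, and hence multiplies $\tau$ by at least $1+4^{-r}/(2R)$. A success multiplies $\lambda$ by $1-\eta+4^{r-1}\eta$, and hence multiplies $\tau$ by at least $3/4$. Since $2/3<3/4$, every branch stops within $O(\log(2/\tau_0))$ rounds.

Consequently some $N\le(2/\tau_0)^{O(1)}$ bounds $R$, the total number of boxes in all leaves, and the values of $2^k$, $E_a$ and $1/\tau$ at every leaf.

*Choice of the labels.* The weight of the functions falling in a fixed box has expectation $w(F)$ times its volume. Its variance is at most $r\delta$, because functions without a common variable give independent points. Put $\zeta=1/(4N^3)$. For sufficiently large $b$ we have $Nr\delta/\zeta^2<1$. By Chebyshev's inequality, we can fix labels for which the weight of every final box exceeds its expectation by at most $\zeta$.

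At a leaf, the total weight is now at most $\lambda2^{-k}+N\zeta$, and each box weighs at most $(2/3)^a2^{-k}+\zeta$. In the first case of (12), the leaf fits in $2^{-k}$ by (11). In the second case, different boxes use disjoint sets of variables, and

$$\lambda2^{-k}+N\zeta+E_a\big((2/3)^a2^{-k}+\zeta\big)\le(1-\tau/2)2^{-k}+2N\zeta\le2^{-k}.$$

The leaf then fits in $2^{-k}$ by Lemma 3. Hence $F$ fits in 1. ∎

**Proof of Theorem 2.** Put $w(f)=2^{-\ell(f)}$. We may assume $\delta\le1$. Colour the variables with $q$ colours, and call $f$ *regular* if its essential variables have distinct colours. A random colouring shows that the other functions can be made to weigh at most $r^2/q$ in total. Set $u(f)=w(f)$ for regular functions and $u(f)=Rw(f)$ otherwise. Put $\alpha=1-1/b$ and $K=2(R\delta)^{1/b}$.

Identifying variables of the same colour turns $f$ into a nonconstant monotone function $f^*$ of $q$ variables. It has at most $r$ essential variables, and exactly $r$ if and only if $f$ is regular. There are at most $2^{2^r}q^r$ possibilities for $f^*$. By (11) with unit weights, a tree of height $t=O(\log2q)$ determines it. Each test of $f^*$ is also a test of $f$.

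The subclass of $F$ at any leaf of this tree is $K$-good. If its members are regular, this is Lemma 4, applied to the weights $w/S$ with $\tau_0=2(\delta/S)^{1/b}$. Otherwise none of its members is regular, and (11) applies.

At an inner node, take a maximal chain of $\{0,1\}^n$ through the test of that node. Group the functions by the first vector of the chain on which they equal 1. Each group has a common essential variable, so its size is at most $R\delta$. The two children of the node are consecutive parts of this arrangement.

Applying Lemma 1 from the leaves upwards, we find that $F$ is $(2\gamma)^tK$-good. Thus $F$ fits in 1 whenever

$$w(F)+Rr^2/q+C_1q^{\beta}\delta^{1/b}\le1,$$

where $C_1$ and $\beta$ depend only on $r$. Taking $c=1/(b(\beta+1))$ and $q=\lceil\delta^{-c}\rceil$ proves the theorem. ∎

**Corollary.** *Let all members of $F$ be monotone with exactly $r$ essential variables. Let $\pi$ be a positive probability distribution on $F$ under which each variable is essential with probability at most $\delta\le1$. Then some strategy has an expected number of tests within $O(\delta^{c'})$ of the mean length of a Huffman code for $\pi$, where $c'=c'(r)>0$. If $\pi$ is uniform, then also $T(F)\le\lceil\log|F|+O(\delta^{c'})\rceil$.*

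**Proof.** If $\delta$ is bounded away from zero, both statements follow from (11). So let $\delta$ be small. The second statement is Theorem 2 with constant $\ell$.

For the first, let $\ell_0$ be the Huffman lengths and put

$$\ell(f)=\max\{\ell_0(f),\ \lceil\log(\sqrt\delta/\pi(f))\rceil\}.$$

Each variable now carries Kraft weight at most $\sqrt\delta$. The increase of a length is at most $2\sqrt\delta\,2^{-\ell_0(f)}/\pi(f)$, so the mean increases by at most $2\sqrt\delta$.

Put $\tau=C\delta^{c/2}$. If the Kraft sum exceeds $1-\tau$, take functions in increasing order of $\pi(f)2^{\ell(f)}$ until their Kraft weight reaches $2\tau$, and add 1 to their lengths. Their total probability is at most $(2\tau+\sqrt\delta)/(1-\tau)$. Theorem 2 now applies with $\sqrt\delta$ in place of $\delta$. ∎

**Example.** For $r=3$, unlike the case of graphs, a condition on single variables is needed. Consider the functions $x_i\vee x_j\vee y_l$, with $1\le i<j\le3$ and $1\le l\le2^m+1$. While two pairs $ij$ remain possible, an adversary can answer 1 to any test in which some $x_i$ equals 1, discarding at most one pair and no value of $l$. For any other test, the adversary keeps all remaining pairs and at least half the values of $l$. Hence $m+3$ tests are necessary, although the class has only about $\frac34\cdot2^{m+2}$ members.

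Nor can "exactly $r$" be replaced by "at most $r$" in Theorem 2. Prescribe length $k$ for all projections $x_i$, and very large lengths for all $x_i\vee x_j$. If two projections give the same first $k-1$ answers, so does their disjunction, and one more test cannot separate all three. Thus the Kraft sum of the projections cannot exceed $1/2$.
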